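# THE EXACT SUBSTITUTION THRESHOLD OF SECRET-KEY WATERMARKS VIA DRAFT-TREE LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based speculative decoding evaluates several continuations of a text before committing to one. We show that this lookahead determines how much editing a watermark can survive. We study unbiased watermarks whose detector does not know the model and whose choice of a token may depend on the next $L$ positions. The editor sees a response much longer than $L$ and knows the model, but not the key. We prove that the fraction of tokens that must escape substitution equals the accuracy of the best guess made $L+1$ positions in advance. Above this threshold, a two-branch watermark is detected on every language model. It keeps the acceptance rate of a tree-based speculative decoder and adds at most $L$ target passes per response. Below the threshold, an explicit editor erases every such watermark. The erasure holds on average over position-wise relabelings of any given model, and on the model itself for schemes that treat labels symmetrically. Lookahead can multiply the mean tolerable substitution rate by $L+1$, and by no more. For stationary ergodic models, the thresholds converge to the limit for all unbiased watermarks with exponentially small false-positive rate, including those tailored to the model. We also determine the threshold for insertions and deletions, on average over relabelings, in the limit of a large vocabulary.

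## 1 INTRODUCTION

A watermark lets the provider of a large language model recognize its outputs by correlating them with a secret key (Aaronson, 2023; Kirchenbauer et al., 2023; Dathathri et al., 2024). To be useful, it must work inside a fast decoder, and it must remain detectable after the text is edited.

Much is now known about speed. Speculative decoding verifies several cheap draft tokens in one pass of the target model (Leviathan et al., 2023; Chen et al., 2023). Hu & Huang (2024) found that it conflicts with watermarking, and later work reduced the conflict (He et al., 2026; Liu et al., 2026; Sander et al., 2026). Our starting point is Anonymous (2027), who watermark a whole draft tree. They give each branch its own block of the vocabulary, so that the detector can tell which branch may have produced a token.

In these works, speculation is a threat to detectability. Yet a draft tree also supplies information that an autoregressive watermark lacks: it shows where each choice leads. This matters under editing. One random choice may determine many later tokens. A watermark placed on that choice can disappear after one substitution, although the later tokens still reveal what was chosen. We therefore ask: *How much editing can a watermark survive when it sees $L$ positions ahead, and can a speculative decoder reach that limit without losing acceptance?*

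A solution has four requirements. (**R1**) The response must follow the target distribution. (**R2**) Sampling efficiency must be unchanged. (**R3**) Detection must need no knowledge of the prompt, the models or the branch behind a token. (**R4**) No watermark with the same lookahead should tolerate a higher edit rate.

**Contributions.** We consider editors with unlimited computation who know the model but not the key. Let $G_L(x)$ be the sum, over the $T$ positions of a response $x$, of the success probability of the best guess made $L+1$ positions earlier.

- **A watermark that reaches $G_L$.** At secret positions we fork the tree and choose between two branches by their last tokens. The scheme meets **R1**–**R3** (Thm. 3.1). On every model, it detects edited texts that agree with the response in $G_L+\varepsilon T$ positions, once $T$ is large enough (Thm. 3.2). No entropy or independence assumption is needed.
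- **A matching impossibility result.** An editor that keeps about $G_L$ positions erases every unbiased, model-agnostic watermark with lookahead $L$ (Thm. 3.3, **R4**). This holds on average over relabelings of any model, and on the model itself for label-symmetric schemes.
- **The value of lookahead.** The mean tolerable substitution rate can grow by a factor of exactly $L+1$ (Thm. 3.4). For stationary ergodic models and exponentially small false-positive rates, finite lookahead comes arbitrarily close to the threshold of the best model-aware watermark (Thm. 3.5).
- **Stronger editors.** We obtain matching bounds under insertions and deletions, for large vocabularies and on average over relabelings (Thm. 4.1). Assuming pseudorandom codes, the substitution guarantee extends to efficient editors who see many responses (Cor. 4.2).

The sharp threshold known to us from earlier work is the substitution rate $1-1/n$ for $n$ symbols (Francati et al., 2025), which does not depend on the model. It is the value of our threshold for uniformly random text.

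**Paper organization.** Section 2 gives the definitions. Section 3 describes the watermark and determines the substitution threshold. Section 4 treats stronger editors. The paper is theoretical and reports no experiments. Related work is in App. A and proofs are in App. B.

## 2 PRELIMINARIES

**Watermark embedding and detection.** Fix a prompt, a vocabulary $\mathcal W$ of size $n$, and a length $T$. Shorter responses are padded. The target $P$ and drafter $Q$ are tables of next-token distributions, and $P$ also denotes the induced law on $\mathcal W^T$.

A *scheme* consists of a random key, a generator and a detector. The generator uses the key, private randomness and $(P,Q)$ to produce a response $X$. It is *unbiased* if $X\sim P$ for every $(P,Q)$, averaged over the key. The detector uses the key to decide whether to *flag* a text. Unless stated otherwise, schemes are *model-agnostic*: the key distribution and the detector do not depend on $(P,Q)$. The *false-positive rate* is at most $\alpha$ if every fixed text is flagged with probability at most $\alpha$.

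**Editors.** An *editor* is any randomized map from $X$ to a text $Y$. It may depend on the prompt and both models. Given $X$, its output is independent of the key and of the generator's randomness. In Section 3, $Y\in\mathcal W^T$ and
$$\mathrm{agr}(X,Y)=|\{s:X_s=Y_s\}|.$$

**Tree-based speculative decoding.** Our *base decoder* is that of Anonymous (2027), run with ordinary randomness. We write $D$ for its tree depth. Each round drafts a $k$-ary tree, with one child from each block of a vocabulary partition, and evaluates it in one target pass. Blocks with no draft mass are skipped. Verification walks down the tree by rejection sampling and ends with a residual or bonus token. A round therefore emits between $1$ and $D+1$ tokens. The case $k=1$ is standard speculative decoding.

Let $\Sigma_t$ consist of the prefix $X_{\le t}$ and the current depth within the round, which is $0$ when a round has just ended. Then $(\Sigma_t)$ is a Markov chain whose transitions use $P$ and $Q$ only at the current prefix. From any state, the next token has law $P(\cdot\mid X_{\le t})$. When all blocks have positive draft mass, a verification step accepts a draft with probability at least $1-\mathrm{TV}(P(\cdot\mid X_{\le t}),Q(\cdot\mid X_{\le t}))$ (Anonymous, 2027, Thms. 3.1 and 3.2).

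**Definition 2.1 (Lookahead).** *A generator has lookahead $L$ if, for every $t$, the prefix $X_{\le t}$ is a function of the key, the private randomness, and the distributions $P(\cdot\mid u)$ and $Q(\cdot\mid u)$ with $|u|<t+L$.*

The definition does not limit computation or tree width. Gumbel-max and SynthID have lookahead $0$. So does the watermarked dense-tree decoder of Anonymous (2027), because the deeper nodes that it evaluates never influence an earlier token.

## 3 METHOD

Our watermark lies entirely in the choice between branches. Drafting and verification within a branch use no key, so the detector never has to identify the source of a token.

### 3.1 ALGORITHM DESCRIPTION

**Main motivation: guessable tokens can be kept for free.** An editor who replaces a token by a guess that does not use it will sometimes reproduce that token. Such agreements should carry no evidence. We therefore want to score the token that is hardest to guess when a branch starts, which is its last one. Scoring few tokens would normally make them easy targets. We prevent this by keeping their positions secret.

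**Forks.** Fix an integer $\ell\ge L+1$ dividing $T$. Cut the positions into $J=T/\ell$ consecutive *cells* of length $\ell$, and put
$$f(s)=\max\{0,\ s-L-1\}.$$
For each cell $j$, the key contains a uniform position $U_j$ in that cell and a uniform coloring $g_j:\mathcal W\to\{\pm1\}$, all independent.

---
**Pseudocode 1** Watermark generation by lookahead forks.

**Require:** base decoder, lookahead $L$, cell length $\ell$, key $(U_j,g_j)_{j\le J}$.

1. Draw private fair bits $B_0,\dots,B_J$. Call cell $j$ *active* if $(B_{j-1},B_j)=(0,1)$.
2. For each active cell $j$ in order, with $s=U_j$:
   - Run the base decoder to the state $\Sigma_{f(s)}$.
   - Run two independent copies from that state to position $s$. Let $a$ and $b$ be their tokens at position $s$.
   - If $g_j(a)\ne g_j(b)$, retain the copy whose token has color $+1$. Otherwise choose by a private fair coin.
3. Run the base decoder to position $T$ and return the text.

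---

Adjacent cells are never both active. Successive scored positions thus differ by at least $\ell+1$, and forks do not overlap.

**Detection.** Given a margin $\varepsilon\in(0,1)$, the detector flags $y$ when
$$Z(y):=\sum_{j=1}^J g_j(y_{U_j})\ \ge\ \frac{\varepsilon J}{16}. \tag{1}$$

### 3.2 THEORETICAL GUARANTEES

**Setup and notation.** For a response $x$, define the *forecasts* and the *guessability* by
$$M_s(w)=P\big(X_s=w\mid X_{\le f(s)}=x_{\le f(s)}\big),\qquad G_L(x)=\sum_{s=1}^T\max_w M_s(w). \tag{2}$$
Thus $G_0/T$ is the target's average top-1 probability along the response. In general, $G_L/T$ is the accuracy of an ideal parallel draft head that predicts $L+1$ positions ahead, as in Medusa (Cai et al., 2024). Neither our generator nor our detector computes these quantities.

**Unbiasedness and speed.** Averaged over the key, every fork is decided by a fair coin. Both copies can also advance in the same target passes.

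**Theorem 3.1 (Unbiasedness and sampling efficiency).** *Pseudocode 1 has lookahead $L$. Its retained states $(\Sigma_0,\dots,\Sigma_T)$ have exactly the law of the base decoder. In particular, it is unbiased, and its acceptances and number of rounds have their unwatermarked law.*

*If $\ell\ge(L+1)(D+1)$, it can be implemented with at most $L$ target passes beyond that number of rounds. At most $(L+1)T/\ell$ passes evaluate a larger tree, and that tree is at most twice the base size.*

For fixed $L$ and $D$, choosing $\ell\approx\sqrt T$ makes the relative overhead vanish, along with both error probabilities in the next theorem.

**Robustness.** The threshold is specific to each response.

**Theorem 3.2 (Detection above the threshold).** *Detector (1) has false-positive rate at most $\exp(-\varepsilon^2T/(512\ell))$. For every $(P,Q)$ and every editor,*
$$\mathbb P\big(\mathrm{agr}(X,Y)\ge G_L(X)+\varepsilon T\ \text{ and $Y$ is not flagged}\big)\le\exp\Big(-\frac{\varepsilon^2T}{1024\,\ell}\Big).$$

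**Optimality.** A scheme could have one particular model built into it, and would then need no lookahead for that model. To exclude this, we let the names of the tokens vary.

A *relabeling* is a sequence $\pi=(\pi_1,\dots,\pi_T)$ of permutations of $\mathcal W$, with $\pi_s$ acting at position $s$. Applying it gives models $(P^\pi,Q^\pi)$. It preserves probabilities, agreement and guessability.

A scheme is *label-symmetric* if relabeling the models by $\pi$ transforms the joint law of the response and the set of flagged texts by $\pi$. Pseudocode 1 has this property, by Lemma B.1. So do Gumbel-max, SynthID and the scheme of Anonymous (2027), when their hashes are random functions of the full prefix and are counted as part of the key.

The *guessing editor* for $P$ outputs $Y_s=\arg\max_wM_s(w)$, with ties broken by a fixed order. For $P^\pi$, it uses the forecasts of $P^\pi$ and the relabeled order.

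**Theorem 3.3 (Erasure below the threshold).** *Fix any $(P,Q)$ and any unbiased, model-agnostic scheme with lookahead $L$ and false-positive rate at most $\alpha$. Run the scheme on $(P^\pi,Q^\pi)$ and apply the guessing editor.*

*(a) For every $\pi$ and $\varepsilon>0$,*
$$\mathbb P\big(\mathrm{agr}(X,Y)\ge G_L(X)-\varepsilon T\big)\ge1-\exp\Big(-\frac{2\varepsilon^2T}{L+1}\Big).$$

*(b) Averaged over a uniform $\pi$, the probability that $Y$ is flagged is at most $\alpha$. If the scheme is label-symmetric, this bound holds on $(P,Q)$ itself.*

For $T\gg L$, Theorems 3.2 and 3.3 identify $1-G_L(X)/T$ as the critical substitution rate. Two branches reach it. A wider tree or a more expensive detector cannot improve it.

### 3.3 EFFECTS OF THE LOOKAHEAD

**Robustness can grow linearly.** Let $e_L=1-\mathbb E\,G_L(X)/T$ be the mean critical substitution rate. In the *block model*, the response consists of independent blocks of length $L+1$, each repeating one uniform token. After relabeling, each block is one of $n$ phrases, selected by its first token.

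**Theorem 3.4 (Value and cost of lookahead).**

*(a) For every model, $e_0\le e_1\le\dots\le e_L\le(L+1)e_0$.*

*(b) The block model has $e_L=1-1/n=(L+1)e_0$.*

*(c) Take the block model with $n=2$, and let $\varepsilon\le1/4$ and $T\ge(L+1)/\varepsilon^2$. Consider an unbiased scheme with false-positive rate at most $\alpha$. It may have any lookahead and be tailored to this model. If the failure event of Theorem 3.2 has probability at most $1/4$ for every editor, then*
$$T\ge\frac{L+1}{16\varepsilon^2}\log\frac1{4\alpha}.$$

For example, take phrases of length 20. Substituting about 5% of the tokens erases every lookahead-$0$ scheme in the sense of Theorem 3.3. With lookahead $19$ and long responses, our watermark survives every rate below $1-1/n$. Part (c) shows that, with $\ell=L+1$, the length required by Theorem 3.2 is optimal in the worst case up to a constant.

**Finite lookahead approaches the model-aware limit.** The next result involves no relabeling. Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process on $\mathcal W$, and let $P$ be the law of $X_{1:T}$. Define
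$$\rho_L=\mathbb E\max_w\mathbb P(X_0=w\mid X_{\le-L-1}),\qquad\rho_\infty=\lim_{L\to\infty}\rho_L .$$

**Theorem 3.5 (The limit for stationary ergodic models).**

*(a) For every $\rho>\rho_\infty$ there are $L$ and $\varepsilon$ with the following property. For any fixed $\ell\ge L+1$, our scheme has false-positive rate $e^{-\Omega(T)}$, and uniformly over editors,*
$$\mathbb P\big(\mathrm{agr}(X,Y)\ge\rho T\ \text{ and $Y$ is not flagged}\big)\to0$$
*as $T\to\infty$ through multiples of $\ell$.*

*(b) There are editors with $\mathrm{agr}(X,Y)/T\to\rho_\infty$ in probability, against which every unbiased scheme with false-positive rate $e^{-\Omega(T)}$ has detection probability tending to $0$. This includes schemes with unlimited lookahead whose key and detector depend on $P$.*

## 4 STRONGER EDITORS

### 4.1 INSERTIONS AND DELETIONS

Now let $Y$ be any text of at most $T$ tokens. We measure what the editor keeps by $\mathrm{lcs}(X,Y)$, the length of a longest common subsequence. The editor can spend several guesses on one position and none on another. Accordingly, define
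$$G_L^+(x)=\text{the sum of the $T$ largest entries of the array }\big(M_s(w)\big)_{s\le T,\,w\in\mathcal W}.$$

**The windowed scheme.** Let $m$ be a multiple of $\ell$ dividing $T$, and cut the positions into $K=T/m$ *windows*. The key is one independent uniform coloring $g_i$ per window. Run Pseudocode 1 with privately drawn $U_j$, using at each fork the coloring of the window that contains $s$. Call a fork *stale* if $a$ or $b$ was one of the two last tokens at an earlier fork in the same window. Stale forks are decided by a private fair coin.

The detector considers all ways of cutting $y$ into $K$ consecutive, possibly empty, pieces. Writing $A_i$ for the set of tokens in piece $i$, it flags $y$ when
$$\max_{\text{cuts}}\ \sum_{i=1}^K\sum_{w\in A_i}g_i(w)\ \ge\ \frac{\varepsilon J}{32}. \tag{3}$$
Dynamic programming computes this maximum in polynomial time.

Given $X\sim P$, draw $X'_s\sim M_s$ independently for each $s$. The *local repetition rate* is
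$$R_m(P)=\frac1T\sum_{0<t-s<m}\mathbb P\big(\{X_s,X'_s\}\cap\{X_t,X'_t\}\ne\emptyset\big).$$

**Theorem 4.1 (Threshold for insertions and deletions).** *Let $\varepsilon\in(0,1)$.*

*(a) Suppose $m/\log(e(m+1))\ge4096\,\ell^2/\varepsilon^2$, and put $\eta=\exp(-\varepsilon^2T/(4096\,\ell^2))$. The windowed scheme satisfies Theorem 3.1 and has false-positive rate at most $\eta$. For every $(P,Q)$ and every editor,*
$$\mathbb P\big(\mathrm{lcs}(X,Y)\ge G_L^+(X)+\varepsilon T\ \text{ and $Y$ is not flagged}\big)\le2\eta+\frac{40R_m(P)}{\varepsilon^2}.$$
*For every $P$, the average of $R_m(P^\pi)$ over $\pi$ is at most $4m/n$.*

*(b) Let $N=\lceil6/\varepsilon\rceil$, and suppose $n\ge N^2$ and $T\ge N$. For every $(P,Q)$ there are editors, one for each $\pi$, with the following property. Run on $(P^\pi,Q^\pi)$ any unbiased, model-agnostic scheme with lookahead $L$ and false-positive rate at most $\alpha$. Then*
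$$\mathbb P\big(\mathrm{lcs}(X,Y)\ge G_L^+(X)-\varepsilon T\big)\ge1-N^2\exp\Big(-\frac{2T}{N^2(L+1)}\Big),$$
*while the probability that $Y$ is flagged, averaged over $\pi$, is at most $N^2\alpha$.*

On average over relabelings, $G_L^+$ is therefore the threshold as $T$ and $n$ grow and $\alpha$ tends to zero subexponentially. The required vocabulary size does not grow with $T$.

### 4.2 KEY REUSE

An editor who sees many responses could learn a fixed coloring. Pseudorandom codes prevent this (Christ & Gunn, 2024). A zero-bit, adaptively $p$-robust code of length $J$ has three properties:

1. Its codewords are computationally indistinguishable from independent uniform strings.
2. Its decoder accepts any fixed string with negligible probability.
3. An efficient adversary with an encoding oracle has negligible probability of finding a rejected string within distance $pJ$ of a codeword it received.

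Under subexponential hardness of learning parity with noise, such codes exist for every constant $p<1/2$ (Christ & Gunn, 2024; Alrabiah et al., 2024, Thm. 1).

Let the key consist of the positions $U_j$, uniform colorings $h_j$, and a code key. For each response, draw a codeword $c\in\{\pm1\}^J$ and run Pseudocode 1 with $g_j=c_jh_j$. Flag $y$ if the decoder accepts $(h_j(y_{U_j}))_{j\le J}$.

**Corollary 4.2 (Undetectable version).** *Fix $\varepsilon\in(0,1)$ and assume such a code with $p=1/2-\varepsilon/32$. Suppose that $T$, $n$ and the running times of the models are polynomial in $J$. Then the responses to adaptively chosen prompts are computationally indistinguishable from unwatermarked responses, and the false-positive rate is negligible.*

*Moreover, consider a polynomial-time editor with access to the generator but not the detector. It has negligible probability of producing, for some response $X$ it received, an unflagged $Y$ with $\mathrm{agr}(X,Y)\ge G_L(X)+2\varepsilon T$.*

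## 5 DISCUSSION

In the setting studied here, drafting and erasing are governed by the same quantity. The accuracy of an ideal draft head $L+1$ positions ahead is the fraction of a response that an editor can keep while removing any watermark with lookahead $L$. A draft tree can reach this threshold without changing its acceptance rate.

The results have limits. Our constants are large, and a watermark that scores one token per cell needs long responses. The scored positions must stay secret, so the guarantees do not cover detector queries or timing information that reveals the forks. We measure edits by agreement and common subsequences, and the guessing editor's output need not be fluent. Finally, Theorem 4.1 leaves open the threshold for insertions and deletions when tokens often repeat within a window, as function words do.

## A RELATED WORK

**Watermarking with speculative decoding.** Hu & Huang (2024) and He et al. (2026) study acceptance against watermark strength. Anonymous (2027) and Liu et al. (2026) use several drafts. Sander et al. (2026) keep the acceptance of block verification without a separate key for replacement tokens. These works aim to preserve the signal of a token-level watermark. We use the tree to exceed the robustness of such watermarks.

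**Robustness guarantees.** Kuditipudi et al. (2024) and Zhao et al. (2024) prove robustness for particular schemes. Christ & Gunn (2024), Golowich & Moitra (2024), Christ et al. (2025) and Mazor et al. (2026) construct undetectable robust watermarks under entropy conditions. For example, the scheme of Christ et al. (2025) tolerates an edit rate of roughly $h^7$ at entropy $h$ per binary token. These are sufficient conditions, without a matching attack for each model. The guarantee of Christ et al. (2025) covers small alphabets and key reuse under insertions and deletions, which Theorem 4.1 does not.

**Impossibility results.** Francati et al. (2025) give limits in terms of the alphabet size. Huang et al. (2023) analyze optimal watermarks without a lookahead constraint. Zhang et al. (2024) remove watermarks using quality and perturbation oracles, without keeping the result close to the original. Cheng et al. (2025) show empirically that rewriting high-information tokens is an effective attack.

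**Borrowed ideas.** For $L=0$, a fork is one round of the two-candidate SynthID tournament, and our treatment of stale forks follows its masking of repeated contexts (Dathathri et al., 2024). Giboulot & Furon (2024) and Bahri & Wieting (2024) select among multi-token continuations and score them as a whole. Each term of (3) is a unigram green-list score (Zhao et al., 2024). Hiding positions from an adversarial channel goes back at least to Lipton (1994). Relabelings are a standard benchmark in distribution estimation (Orlitsky & Suresh, 2015). Weissman & Merhav (2003) relate sequential prediction to rate–distortion theory. The zero-entropy step in Theorem 3.5 is classical (Rokhlin & Sinai, 1961), and we include its short proof.

## B PROOFS OF MAIN RESULTS

### B.1 TWO LEMMAS

Let $S=\{U_j: j\text{ is active}\}$. Every position lies in $S$ with probability $1/(4\ell)$. For $s\in S$, write $X'_s$ for the token at position $s$ of the discarded copy.

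The *transcript* consists of $B$, $U$, the retained states, the discarded states up to each scored position, and the choices at the forks. It excludes the colors. Call a fork *keyed* if $a\ne b$ and, in the windowed scheme, it is not stale.

**Lemma B.1.** *In both schemes:*

*(a) Given $(B,U)$, the retained states follow the base decoder. In particular, $X$ is independent of $(B,U)$.*

*(b) Given $(X,B,U)$, the tokens $X'_s$, $s\in S$, are independent with laws $M_s$.*

*(c) Given the transcript, the pairs of colors compared at keyed forks and all remaining individual colors are mutually independent. At a keyed fork, the retained token's color has mean $1/2$ and the discarded token's color has mean $-1/2$. All remaining colors are uniform.*

*Proof.* Consider a keyed fork with coloring $g$. The copy ending in $a$ is retained with probability
$$\frac12\Big(1+\frac{g(a)-g(b)}2\Big).$$
Every other fork uses a fair coin. Hence the probability of a transcript given the colors equals its probability when all forks use fair coins, multiplied by
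$$\prod_{\text{keyed forks }s}\Big(1+\frac{g(X_s)-g(X'_s)}2\Big), \tag{4}$$
where each factor uses the coloring of its fork.

For a fixed transcript, different factors involve disjoint pairs of colors, and each factor has mean $1$. The transcript therefore has the fair-coin law.

Under that law, the retained and discarded copies at a fork are independent runs of the base chain from $\Sigma_{f(s)}$. The continuation depends only on the retained copy. This proves (a). It also shows that the discarded runs are independent given the retained states. Their tokens follow $P$, which proves (b).

By Bayes' rule, (4) is the density of the colors given the transcript, relative to the uniform law. Its product form proves (c). □

**Lemma B.2.** *Let $t>0$.*

*(a) Let $V_1,\dots,V_J\in[-1,1]$. Suppose that the odd-indexed variables are independent, and so are the even-indexed ones. Then*
$$\mathbb P\Big(\sum_j(V_j-\mathbb EV_j)\le-t\Big)\le e^{-t^2/(4J)}.$$

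*(b) Let $X\sim P$, and let each $A_s\subseteq\mathcal W$ be a function of $X_{\le f(s)}$. Then*
$$\mathbb P\Big(\sum_s\big(\mathbf 1\{X_s\in A_s\}-M_s(A_s)\big)\le-t\Big)\le e^{-2t^2/((L+1)T)}.$$

*Proof.* We use the splitting argument of Hoeffding (1963). For (a), Cauchy–Schwarz over the two classes and Hoeffding's lemma bound the moment generating function of the centered sum by $e^{\lambda^2J}$.

For (b), split the indices by their residue modulo $L+1$. Within a class, the terms are martingale differences whose conditional ranges have length $1$. Hölder's inequality and Hoeffding's lemma give the bound $e^{\lambda^2(L+1)T/8}$.

Both claims follow from the Chernoff bound. □

### B.2 PROOF OF THEOREM 3.1

The statement about the law is Lemma B.1(a). A fork at $s$ can influence $X_{\le t}$ only if $f(s)<t$. In that case $s\le t+L$, and the fork uses the models only at prefixes of length less than $s$. So the lookahead is $L$.

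For the implementation, suppose that a draft tree reaches prefix length $f(s)$ for the next $s\in S$. Give every node at that length two independently drafted subtrees of the remaining depth. If verification reaches such a node, verify both subtrees independently. At a leaf, this means drawing two bonus tokens. In each later pass, advance both copies by one round, until both have reached position $s$. Then choose between them. The retained copy keeps any tokens it has produced beyond $s$. These tokens do not affect the choice and are ordinary further steps of the base chain.

Each pass gives each unfinished copy between $1$ and $D+1$ tokens. A fork thus lasts at most $s-f(s)\le L+1$ passes. During it, neither copy goes beyond position
$$f(s)+(s-f(s))(D+1)\le s+(L+1)D.$$
The next scored position $s'$ satisfies
$$f(s')\ge s+\ell-L>s+(L+1)D.$$
So no copy reaches the next fork point early, and at most two copies exist at a time. There are at most $J$ forks, which gives the claims about tree size.

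Every pass executes exactly one round of the finally retained trajectory, unless that trajectory has already reached position $T$. The exception can occur only in the last fork, after its first pass. It accounts for at most $L$ passes.

The same proof applies to the windowed scheme. □

### B.3 PROOF OF THEOREM 3.2

For a fixed $y$, $Z(y)$ is a sum of $J$ independent uniform signs. Hoeffding's inequality gives the false-positive bound $e^{-\varepsilon^2J/512}$.

Let $V_j=g_j(Y_{U_j})$. Since $Y$ is independent of everything else given $X$, Lemma B.1(b,c) still applies after conditioning on $Y$. Given $(X,Y,B,U)$, the $V_j$ are therefore independent. An inactive cell has mean $0$. An active cell with $U_j=s$ has mean
$$\tfrac12\big(\mathbf 1\{Y_s=X_s\}-M_s(Y_s)\big).$$
This formula includes the case $X'_s=X_s$, which contributes zero.

Now condition only on $(X,Y)$. By Lemma B.1(a), $(B,U)$ retains its original law. The conditional law of $V_j$ above depends on $(B,U)$ only through $(B_{j-1},B_j,U_j)$, so Lemma B.2(a) applies. Moreover,
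$$\mathbb E[Z(Y)\mid X,Y]=\frac1{8\ell}\sum_{s=1}^T\big(\mathbf 1\{Y_s=X_s\}-M_s(Y_s)\big)\ge\frac{\mathrm{agr}(X,Y)-G_L(X)}{8\ell}.$$
If $\mathrm{agr}(X,Y)\ge G_L(X)+\varepsilon T$, this mean is at least $\varepsilon J/8$. Lemma B.2(a) with $t=\varepsilon J/16$ bounds the conditional probability of not flagging by $e^{-\varepsilon^2J/1024}$. □

### B.4 PROOF OF THEOREM 3.3

By unbiasedness, $X\sim P^\pi$. Part (a) is Lemma B.2(b) for $P^\pi$, with $A_s=\{Y_s\}$.

For (b), draw $\pi$ uniformly and independently of the key and the private randomness. Let $\mathcal F_s$ be generated by the key, the private randomness and $\pi_1,\dots,\pi_s$.

The distributions of $P^\pi$ and $Q^\pi$ at prefixes of length less than $s-1$ depend only on $\pi_1,\dots,\pi_{s-1}$. By Definition 2.1, $X_{\le f(s)}$ is therefore $\mathcal F_{s-1}$-measurable. This is trivial when $f(s)=0$.

Undo the relabeling on this prefix, and let $w_s$ be the resulting best guess under the original model $P$. Then $w_s$ is $\mathcal F_{s-1}$-measurable and
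$$Y_s=\pi_s(w_s).$$
The permutation $\pi_s$ is uniform and independent of $\mathcal F_{s-1}$. Hence $Y_s$ is uniform given $\mathcal F_{s-1}$, which determines both the key and $Y_{<s}$.

It follows that $Y$ is uniform on $\mathcal W^T$ and independent of the key. It is flagged with probability at most $\alpha$.

The editor for $P^\pi$ is the relabeled editor for $P$. For a label-symmetric scheme, the detection probability is therefore the same for every $\pi$. □

### B.5 PROOF OF THEOREM 3.4

(a) A forecast from a shorter prefix is a conditional expectation of the forecast from a longer one. The maximum is convex, so $\mathbb EG_L$ is nonincreasing in $L$.

For the last inequality, guess $X_s$ by extending $X_{\le f(s)}$ greedily. This guess is correct unless some $X_t$ with $f(s)<t\le s$ differs from the greedy token after $X_{<t}$. The expected number of such $t$ in the response is $Te_0$, and each affects at most $L+1$ guesses. The best guesses do at least as well.

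(b) With lookahead $0$, the first token of a block is guessed with probability $1/n$ and the others with probability $1$. With lookahead $L$, the prefix $X_{\le f(s)}$ ends before the block containing $s$, so every forecast is uniform.

(c) Let $J=T/(L+1)$ be the number of blocks. The editor flips each whole block independently with probability $1/2-2\varepsilon$. Here $G_L=T/2$, so Hoeffding's inequality gives
$$\mathbb P\big(\mathrm{agr}(X,Y)\ge G_L+\varepsilon T\big)\ge1-e^{-2\varepsilon^2J}>\tfrac34.$$
The scheme must therefore flag $Y$ with probability at least $1/2$.

Given $X$, the density of $Y$ relative to $P$ has second moment $(1+16\varepsilon^2)^J$ under $P$. An independent sample from $P$ is flagged with probability at most $\alpha$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(Y\text{ is flagged})^2\le\alpha(1+16\varepsilon^2)^J\le\alpha e^{16\varepsilon^2J}.$$
Rearranging proves the claim. □

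### B.6 PROOF OF THEOREM 3.5

Let $\mathcal T=\bigcap_{r\ge0}\sigma(X_{\le-r})$. By reverse martingale convergence,
$$\rho_\infty=\mathbb E\max_w\mathbb P(X_0=w\mid\mathcal T).$$

(a) Choose $L$ with $\rho_L<\rho$, and put $\varepsilon=\min\{1/2,(\rho-\rho_L)/2\}$. Let
$$q_s=\max_w\mathbb P\big(X_s=w\mid X_t,\ -\infty<t\le s-L-1\big).$$
Stationarity and martingale convergence give $\mathbb E|q_s-\max_wM_s(w)|\to0$ as $s\to\infty$. By the ergodic theorem, the averages of $q_s$ converge to $\rho_L$. Thus $G_L(X)/T\to\rho_L$ in probability. With probability tending to $1$, we have $\rho T\ge G_L(X)+\varepsilon T$, and Theorem 3.2 applies.

(b) Let $Y_s$ be the first maximizer of $\mathbb P(X_s=\cdot\mid\mathcal T)$ in a fixed order. The field $\mathcal T$ is shift-invariant, so $(X_s,Y_s)$ is stationary and ergodic. Also $\mathbb P(X_0=Y_0)=\rho_\infty$. The editor samples $Y_{1:T}$ from its conditional law given $X_{1:T}$. The ergodic theorem gives the claimed agreement.

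Let $h=\mathrm{Ent}(X_0\mid X_{<0})$ be the entropy rate of $X$. Every $Y_s$ is a function of $X_{<0}$. The joint process therefore has entropy rate
$$\mathrm{Ent}(X_0,Y_0\mid X_{<0},Y_{<0})=h.$$
For the same reason,
$$\mathrm{Ent}(X_{1:T}\mid Y_{1:T})\ge\mathrm{Ent}(X_{1:T}\mid X_{\le0})=Th.$$
The chain rule now gives $\mathrm{Ent}(Y_{1:T})=o(T)$.

Suppose that the false-positive rate is at most $e^{-cT}$. Let $\mathcal Y$ be the set of texts $y$ with $\mathbb P(Y_{1:T}=y)\ge e^{-cT/2}$. It has at most $e^{cT/2}$ elements. Markov's inequality and a union bound give
$$\mathbb P(Y_{1:T}\text{ is flagged})\le\mathbb P(Y_{1:T}\notin\mathcal Y)+|\mathcal Y|e^{-cT}\le\frac{2\,\mathrm{Ent}(Y_{1:T})}{cT}+e^{-cT/2}\to0.\qquad\square$$

### B.7 PROOF OF THEOREM 4.1

**Part (a): false positives.** A text has at most $\binom{T+K}{K}\le(e(m+1))^K$ cuts. For each cut, the score is a sum of at most $T$ independent uniform signs. The false-positive rate is thus at most
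$$\exp\Big(\frac Tm\log(e(m+1))-\frac{\varepsilon^2T}{2048\,\ell^2}\Big)\le\eta.$$

**Part (a): detection.** Fix $(X,Y)$ with $\mathrm{lcs}(X,Y)\ge G_L^+(X)+\varepsilon T$. Choose a longest common subsequence, and cut $Y$ so that tokens matched to window $i$ lie in piece $i$. Make these choices as functions of $(X,Y)$. Write $i(s)$ for the window containing $s$. Then
$$\sum_i|A_i|\le T,\qquad\sum_s\mathbf 1\{X_s\in A_{i(s)}\}\ge\mathrm{lcs}(X,Y).$$

Let $\sigma_{iw}$ and $\mu_{iw}$ be the sum and the maximum of $M_s(w)$ over window $i$. The values $\mu_{iw}$ with $w\in A_i$ occupy at most $T$ distinct entries of the forecast array. They therefore sum to at most $G_L^+(X)$. Also,
$$(\sigma_{iw}-\mu_{iw})^2\le\sigma_{iw}^2-\sigma_{iw}\mu_{iw}\le\sum_{s\ne t\text{ in window }i}M_s(w)M_t(w).$$
Let $C(X)$ be the sum of the right side over all $i$ and $w$. Cauchy–Schwarz gives
$$\sum_sM_s(A_{i(s)})=\sum_i\sum_{w\in A_i}\sigma_{iw}\le G_L^+(X)+\sqrt{T\,C(X)}. \tag{5}$$
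We have $\mathbb EC(X)\le2TR_m(P)$. Hence $C(X)\le\varepsilon^2T/16$, except with probability $32R_m(P)/\varepsilon^2$.

Assume this bound, and put
$$\Theta=\sum_{s\in S}\big(\mathbf 1\{X_s\in A_{i(s)}\}-\mathbf 1\{X'_s\in A_{i(s)}\}\big).$$
By Lemma B.1(a,b) and (5), $\mathbb E[\Theta\mid X,Y]\ge3\varepsilon J/16$. Apply Lemma B.2(a) to the contributions of the cells. It gives $\Theta\ge5\varepsilon J/32$, except with probability $e^{-\varepsilon^2J/4096}\le\eta$.

Let $F$ be the number of stale forks. A stale fork at $t$ requires an earlier $s\in S$ in the same window with $\{X_s,X'_s\}\cap\{X_t,X'_t\}\ne\emptyset$. Since $\mathbb P(s,t\in S)\le1/(4\ell)$, Lemma B.1(a,b) gives the unconditional bound $\mathbb EF\le JR_m(P)/4$. So $F\le\varepsilon J/32$, except with probability $8R_m(P)/\varepsilon$.

On these events, condition on the transcript and $Y$. By Lemma B.1(c), the score of the chosen cut has mean at least
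$$(\Theta-F)/2\ge\varepsilon J/16.$$
It is a sum of at most $T$ signs, arranged in independent groups of size at most two. By Hoeffding's inequality, it falls $\varepsilon J/32$ below its mean with probability at most $\exp(-(\varepsilon J/32)^2/(4T))=\eta$. Adding the four failure probabilities proves the bound.

Under a uniform relabeling, tokens at distinct positions coincide with probability $1/n$. Each of the at most $Tm$ terms defining $R_m$ thus has mean at most $4/n$.

**Part (b): selecting guesses.** Put an entry $M_s(w)$ in bin $i$ if it lies in $(i/N,(i+1)/N]$. For $1\le i\le N-1$ and $0\le c\le N$, define *rule* $(i,c)$ as follows. Scan the entries by position, and within a position by a fixed order of the original labels. Select every entry in a bin above $i$, and the first $\lfloor cT/N\rfloor$ entries in bin $i$. Stop if $T$ entries have been selected.

There are $N^2-1$ rules. Each selects fewer than $N$ tokens at position $s$, as a function of $X_{\le f(s)}$.

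For every response, some rule selects total weight at least $G_L^+-3T/N$. If at most $T$ entries exceed $1/N$, then rule $(1,N)$ selects them all and loses at most $T/N$. Otherwise, let $i\ge1$ be the largest index for which bins $i$ and above contain more than $T$ entries. The $T$ largest entries consist of all entries in bins above $i$ and some number $r$ of entries in bin $i$. Take $c=\lfloor rN/T\rfloor$. This rule selects at most $r$ entries from bin $i$, and falls short of $r$ by at most $T/N+1\le2T/N$. Each selected entry is within $1/N$ of any other entry in that bin. The total loss is at most $3T/N$.

**Part (b): writing the text.** A rule produces a text by processing its selected tokens in order. Suppose that $r$ distinct tokens have already been written for the current position. With probability $r/n$, write a uniformly chosen one of them in place of the selected token. Otherwise write the selected token. At the end, pad with uniform tokens to length $T$. The editor uses a rule of largest selected weight.

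Apply Lemma B.2(b) with $t=T/N$ to each rule. Except with probability $(N^2-1)e^{-2T/(N^2(L+1))}$, the chosen rule selects the true token at $G_L^+-4T/N$ positions or more. Given $X$, these tokens are replaced independently across positions, each with probability at most $N/n\le1/N$. At most $2T/N$ of them are replaced, except with probability $e^{-2T/N^2}$. The remaining true tokens form a common subsequence of length at least
$$G_L^+-6T/N\ge G_L^+-\varepsilon T.$$

**Part (b): erasure.** Fix one rule and draw $\pi$ uniformly. As in App. B.4, the original labels selected at position $s$ are determined by $\mathcal F_{s-1}$. While processing that position, reveal a value of $\pi_s$ only when the corresponding token is first written. Reveal the rest of $\pi_s$ before moving on.

If $r$ distinct tokens have been written for this position, the next selected token is uniform on the other $n-r$ labels. After the replacement step, every label has probability $1/n$. Each output token is thus uniform given the key and everything revealed earlier.

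The output of a fixed rule is consequently independent of the key, and is flagged with probability at most $\alpha$. A union bound over the rules completes the proof. □

### B.8 PROOF OF COROLLARY 4.2

First replace the codewords by independent uniform strings. Condition on all $U_j$ and $h_j$. If $h_j(a)\ne h_j(b)$, the fresh sign $c_j$ makes the choice fair. Otherwise a private fair coin makes it. Each response therefore follows the target for its prompt, given $(U,h)$ and the entire earlier interaction. Pseudorandomness of the code gives indistinguishability.

For a fixed text, the string passed to the decoder is independent of the code key. This gives the false-positive claim.

For robustness, stay in the experiment with uniform strings and fix the index of one response $X$. All other responses can be simulated without the key. Given the earlier interaction, the adversary is thus an editor in the sense of Section 2, and the colorings $g_j=c_jh_j$ are uniform. Write $\hat c_j=h_j(Y_{U_j})$, so that $Z(Y)=\sum_jc_j\hat c_j$. By Theorem 3.2,
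$$\mathbb P\big(\mathrm{agr}(X,Y)\ge G_L(X)+\varepsilon T\ \text{ and }\ \mathrm{dist}(c,\hat c)>pJ\big)\le e^{-\varepsilon^2J/1024}.$$
A union bound covers all responses.

By sampling polynomially many continuations, one can compute an estimate $\hat G$ with $|\hat G-G_L(X)|\le\varepsilon T/2$, except with negligible probability. The event
$$\mathrm{agr}(X,Y)\ge\hat G+3\varepsilon T/2\quad\text{and}\quad\mathrm{dist}(c,\hat c)>pJ$$
then has negligible probability with uniform strings. It can be tested efficiently without the code key, so it also has negligible probability with real codewords.

Thus, except with negligible probability, $\mathrm{agr}(X,Y)\ge G_L(X)+2\varepsilon T$ implies $\mathrm{dist}(c,\hat c)\le pJ$. By adaptive robustness, the decoder then accepts, again except with negligible probability. □
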